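\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath,enumerate}
\usepackage{hyperref}
\usepackage{cleveref}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\E}{\mathbb E}
\newcommand{\size}{\operatorname{size}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPP}{\mathsf{BPP}}

\begin{document}
\title{Conditional automatic complexity:\\ an exponential gap and hardness of approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Conditional automatic complexity: gap and hardness}
\institute{}
\maketitle

\begin{abstract}
Kjos-Hanssen (2023) defined conditional automatic complexity and built from it computable analogues of the Jaccard distance and the Normalized Information Distance. We show that for all large $n$ there are pairs of binary words of length $n$ whose conditional complexity is $O(\log n)$ under exact acceptance and $n^{\Omega(1)}$ under unique acceptance. A gap larger than exponential is impossible. Assuming $\NP\not\subseteq\BPP$, we also show that no polynomial-time algorithm approximates conditional complexity within a factor $n^c$, for some $c>0$, or either distance within any constant factor. Both results follow from a transfer theorem, which turns lower bounds for translating a finite set of words into lower bounds for translating one random concatenation of polynomially many of them.
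\end{abstract}

\section{Introduction}

In this article we develop a method for bounding conditional automatic complexity from below. We apply it to two problems discussed by Kjos-Hanssen (2023) \cite{KH}: how exact acceptance compares with unique acceptance in the conditional setting, and whether the resulting similarity distances can be computed efficiently.

Shallit and Wang (2001) \cite{SW} proposed automatic complexity as a computable substitute for Kolmogorov complexity. Hyde and Kjos-Hanssen (2015) \cite{HK} studied the nondeterministic version $A_N(w)$, the least number of states of an NFA that accepts $w$ and has only one accepting walk of length $\abs w$. The conditional version measures the cost of translating one word into another.

Our NFAs have no empty transitions, a walk is a sequence of edges, and $\log=\log_2$. If the alphabet is $\{0,1\}\times\{0,1\}$, the first coordinates read along a walk form its \emph{input} and the second coordinates form its \emph{output}.

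\begin{definition}[\cite{KH}]\label{def:cond}
Let $x,y\in\{0,1\}^n$. An NFA over $\{0,1\}\times\{0,1\}$ with one start state is an \emph{exact witness} for $x$ given $y$ if it has an accepting walk with input $y$, and every such walk has output $x$. It is a \emph{unique witness} if in addition there is only one such walk. The least numbers of states of such witnesses are denoted by $A_{Ne}(x\mid y)$ and $A_N(x\mid y)=A_{Nu}(x\mid y)$, respectively.
\end{definition}

\begin{definition}[\cite{KH}]\label{def:dist}
Let $x\#y$ be the word of pairs $(x_i,y_i)$. With the convention $0/0=0$,
\begin{align*}
J(x,y)&=\frac{\log(A_N(x\mid y)A_N(y\mid x))}{\log(A_N(x\mid y)A_N(y\mid x))+\log\bigl(A_N(x)A_N(y)/A_N(x\#y)\bigr)},\\[1ex]
J_{\max}(x,y)&=\frac{\log\max\{A_N(x\mid y),A_N(y\mid x)\}}{\log\max\{A_N(x),A_N(y)\}}.
\end{align*}
\end{definition}

These functions are modeled on the Jaccard distance and on the Normalized Information Distance of Li et al.\ (2004) \cite{Li}. We use only their definitions, and no metric properties. We prove the following.

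\begin{enumerate}
\item For all large $n$ there are $x,y\in\{0,1\}^n$ with $A_{Ne}(x\mid y)=O(\log n)$ and $A_{Nu}(x\mid y)\ge n^{\Omega(1)}$ (\Cref{thm:gap}). In the other direction, $A_{Nu}(x\mid y)$ is always at most exponential in $A_{Ne}(x\mid y)$ (\Cref{prop:upper}).
\item There is a $c>0$ such that, unless $\NP\subseteq\BPP$, for no $\varepsilon\in(0,c)$ can a polynomial-time algorithm distinguish conditional complexity at most $n^\varepsilon$ from conditional complexity at least $n^c$. The same holds for distance at most $\varepsilon$ against distance at least $c$, for both $J$ and $J_{\max}$ (\Cref{thm:hard}).
\end{enumerate}

The difficulty in both cases is that a witness has to be correct on a single input. The usual lower bounds for automata cut two computations and paste them together. Here this proves nothing, since the pasted input is no longer $y$. One would like to write all the test inputs in a row and call the result $y$. But an automaton can treat the tests jointly. It can make guesses in each of them and get rid of the unwanted walks by one check at the very end (\Cref{rem:counter}).

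Our main tool, \Cref{thm:transfer}, says that such tricks stop working when $y$ is a random sequence of tests of \emph{polynomial} length. In particular, $A_{Ne}(x\mid y)$ is then with high probability equal, up to squaring and a factor of the length of one test, to the size of the smallest NFA that passes every test separately (\Cref{cor:size}).

Kjos-Hanssen \cite{KH} gave a sparse exact witness for a pair of words that is not a unique witness, which does not separate the two measures. Chen et al.\ (2025) \cite{Chen} list the unconditional problem $A_{Ne}=A_{Nu}$ as open, and show that the sets of words of low $A_{Ne}$-complexity are neither context-free nor recognized by certain constant-depth circuits. Montoya (2026) \cite{Mon} asks for the computational complexity of a deterministic version. Our results concern the conditional measures only.

For regular languages, exponential costs of removing ambiguity are known; see Leung (1998) \cite{Leung}. Hromkovi\v c and Schnitger (2011) \cite{HS} obtain such bounds from communication arguments on words made of many blocks, and Carton (2020) \cite{Carton} detects ambiguity by means of random infinite sequences. In those settings one automaton must serve all inputs, or almost all, whereas ours may be chosen after seeing its one input. Pitt and Warmuth (1993) \cite{PW} and Chalermsook, Laekhanukit, and Nanongkai (2014) \cite{CLN} proved polynomial inapproximability for the smallest automaton consistent with a sample, and we take the use of graph products from \cite{CLN}. Terwijn, Torenvliet, and Vit\'anyi (2011) \cite{TTV} showed that the Normalized Information Distance itself is not semicomputable. \Cref{thm:hard} can be viewed as a polynomial-time counterpart.

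\section{Clean and faulty walks}

\begin{definition}[Table]
A \emph{table} is a function $f:\Omega\to\{0,1\}^\ell$, where $\ell\ge1$ and $\emptyset\ne\Omega\subseteq\{0,1\}^\ell$. The elements of $\Omega$ are called \emph{blocks}. We extend $f$ to $\Omega^*$ block by block.
\end{definition}

Random blocks are always independent and uniform in $\Omega$. For a walk with input $z_0z_1\cdots z_{L-1}\in\Omega^L$, its state at \emph{time} $t$ is its state just before the block $z_t$.

Fix a table $f$, an NFA $M$ over $\{0,1\}\times\{0,1\}$, and one of two \emph{modes}, exact or unique. The start and accepting states of $M$ play no role in this section.

\begin{definition}
Let $s,r$ be states and $z\in\Omega^*$. The triple $(s,z,r)$ is \emph{open} if some walk from $s$ to $r$ has input $z$. It is \emph{faulty} if some such walk has output different from $f(z)$, or if the mode is unique and there are two such walks. A walk from $s$ to $r$ with input $z$ is \emph{clean} if $(s,z,r)$ is not faulty.
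\end{definition}

Thus a witness for $f(y)$ given $y\in\Omega^*$ has, in the corresponding mode, a clean walk with input $y$.

\begin{lemma}\label{lem:concat}
If $(s,z,r)$ and $(r,z',r')$ are open then so is $(s,zz',r')$. If moreover one of them is faulty then so is $(s,zz',r')$. Consequently, the part of a clean walk between two times is clean.
\end{lemma}
\begin{proof}
Concatenation of walks preserves both wrong outputs and distinctness.\qed
\end{proof}

The next theorem says that clean walks cannot keep returning to a state that often has a faulty loop.

\begin{theorem}\label{thm:loop}
There is an absolute constant $C_0$ with the following property. Let $M$ have at most $Q$ states, let $p$ be one of them, and let $0<\rho,\gamma\le1$. Suppose that
\begin{enumerate}[(i)]
\item $(p,w,p)$ is faulty for at least a fraction $\rho$ of the blocks $w$; and
\item with probability at least $\gamma$, a random word in $\Omega^L$ is the input of a clean walk that is in state $p$ at $\gamma L$ or more of the times $0,\dots,L-1$.
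\end{enumerate}
Then $L\le(2Q/(\rho\gamma))^{C_0}$.
\end{theorem}

The idea is to find a walk that takes many faulty loops at $p$, each followed by the start of a clean walk running to the end of the word. These clean walks must end in different states, so there can be at most $Q$ of them. There are two obstacles to finding more than $Q$. A walk from $p$ may depend on a guess that is refuted much later, and it may stay away from $p$ for a long time. Both can happen at many scales at once. We measure the second with a discrete version of Hausdorff content (see \cite{Mattila}).

All intervals below are intervals of integers. Define $\theta\in(0,1)$ by $2^\theta=2-2^{-10}$.

\begin{definition}
For a set $X\subseteq\mathbb Z$ and an interval $K$, let
\[
h(X,K)=\min\sum_i\bigl(\abs{D_i}/\abs K\bigr)^\theta,
\]
where the minimum is over all covers of $X\cap K$ by subintervals $D_i$ of $K$. We say that $X$ is \emph{thin} in $K$ if $h(X,K)<1/64$.
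\end{definition}

The function $h$ is monotone in $X$, and $0\le h(X,K)\le h(K,K)=1$. If $K_1,K_2$ are the two halves of $K$, then joining two covers gives
\begin{equation}\label{eq:halves}
2^\theta h(X,K)\le h(X,K_1)+h(X,K_2).
\end{equation}

\begin{lemma}\label{lem:poor}
There is an absolute constant $C_1$ with the following property. Let $X\subseteq[0,L)$ and $\abs X\ge\gamma L>0$. Call an integer $j\ge0$ with $2^j\le L$ \emph{poor at $s$} if $X$ is thin in some interval of length $2^j$ contained in $[s,s+2^{j+1})$. Then for at least half of the $s\in X$, at most $C_1\log(2/\gamma)$ integers are poor at $s$.
\end{lemma}

The proof is a counting argument, which we give in the Appendix.

\begin{proof}[of \Cref{thm:loop}]
We may assume $\gamma L\ge4$. Let $T=2^d$ be the largest power of two with $T\le\gamma L/4$, and put
\[
B=C_1\log(2/\gamma),\qquad \eta=\gamma^2/4.
\]
Let $z_0,\dots,z_{T-1}$ be random blocks. For $t\in[0,T)$, define the set of possible return times
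\[
R_t=\{s: t<s<T\text{ and }(p,z_{t+1}\cdots z_{s-1},p)\text{ is open}\}.
\]
For $0\le j\le d$, let $D_j(t)$ be the dyadic interval of length $2^j$ containing $t$. For $j<d$, put $\xi_j(t)=1$ if $D_j(t)$ is the left half of $D_{j+1}(t)$ and $R_t$ is thin in the right half. Otherwise put $\xi_j(t)=0$.

We say that $t$ \emph{survives} if $\sum_{j<d}\xi_j(t)\le B$ and some clean walk starting in $p$ has input $z_{t+1}\cdots z_{T-1}$. This event depends only on the blocks after $z_t$.

\medskip\noindent\emph{Step 1: Every $t$ survives with probability at least $\eta$.}
Consider a word $z'\in\Omega^L$ and a walk as in (ii), and let $X\subseteq[0,L)$ be the set of times at which the walk is in $p$. By \Cref{lem:poor}, at least $\abs X/2-T\ge\gamma L/4$ elements $s\in X$ satisfy $s\le L-T$ and have at most $B$ poor integers.

Take such an $s$, and suppose that $z_{t+1}\cdots z_{T-1}$ equals the factor of $z'$ of the same length starting at time $s$. This word has a clean walk from $p$ by \Cref{lem:concat}. Moreover, $R_t$ contains all points of the translate $X-s+t+1$ that lie strictly between $t$ and $T$. If $\xi_j(t)=1$, then the right half of $D_{j+1}(t)$ lies in $[t+1,t+1+2^{j+1})$, so $j$ is poor at $s$. Hence $t$ survives.

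For random $z'$, the expected number of positions $s\le L-T$ whose factor makes $t$ survive is therefore at least $\gamma^2L/4$. There are at most $L$ positions, and each factor is uniformly distributed. The claim follows.

\medskip\noindent\emph{Step 2: Chains have few survivors.}
A \emph{chain} is a sequence $t_1<\dots<t_k$ in $[0,T)$ such that each $(p,z_{t_i},p)$ is faulty and $t_{i+1}\in R_{t_i}$ for $i<k$. We claim that at most $Q$ members of a chain survive.

Let $t<t'$ be surviving members. By \Cref{lem:concat}, $(p,z_{t+1}\cdots z_{t'},p)$ is faulty. If the clean walk of $t'$ ends in $r$, then $(p,z_{t+1}\cdots z_{T-1},r)$ is faulty as well. So the clean walk of $t$ does not end in $r$, which proves the claim.

\medskip\noindent\emph{Step 3: Some chain has a large value.}
Let $\sigma_j(t)$ be the conditional probability that $t$ survives, given the blocks up to the end of $D_j(t)$. Define the \emph{value}
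\[
v_j(t)=\sigma_j(t)^2\cdot3^{\xi_0(t)+\dots+\xi_{j-1}(t)}.
\]
It is determined by the blocks up to the end of $D_j(t)$. The square and the power of $3$ are chosen so that a member whose return set is likely to be thin gains value in expectation.

Call a random set $Y\subseteq[0,T)$ \emph{predictable} if for each $s$ the event $s\in Y$ is determined by $z_0,\dots,z_{s-1}$. Each $R_t$ is predictable. For a dyadic interval $K\subseteq[0,T)$ of length $2^j$, let $V(Y,K)$ be the maximum of $\sum_i v_j(t_i)$ over all chains in $K$ that are empty or start in $Y$. Let $\E_K$ denote conditional expectation given the blocks before $K$. We prove by induction on $j$ that for every predictable $Y$,
\begin{equation}\label{eq:value}
\E_K V(Y,K)\ge w_j\,\E_K h(Y,K),
\end{equation}
where
\[
w_j=\rho\eta^2\kappa^j,\qquad \kappa=\frac{2-2^{-10}}{2-2^{-9}}>1.
\]

Let $j=0$ and $K=\{t\}$. If $t\notin Y$ there is nothing to prove. If $t\in Y$, then $t$ alone is a chain with probability at least $\rho$, and $v_0(t)\ge\eta^2$ by Step 1.

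Now let $K$ have length $2^{j+1}$, with left half $K_1$ and right half $K_2$, and write $h_i=h(Y,K_i)$. For $t\in K_2$ we have $v_{j+1}(t)=v_j(t)$. Using only chains in $K_2$, we get from the induction hypothesis that
\begin{equation}\label{eq:right}
\E_K V(Y,K)\ge w_j\,\E_K h_2.
\end{equation}

For a second estimate, fix the blocks before $K_2$, and fix a chain attaining $V_1=V(Y,K_1)$. For a member $t$ of this chain we have $\sigma_j(t)=\E_{K_2}\sigma_{j+1}(t)$, so the Cauchy--Schwarz inequality gives
\[
v_j(t)\le \E_{K_2}[v_{j+1}(t)]\cdot\E_{K_2}\bigl[3^{-\xi_j(t)}\bigr].
\]
In particular $\E_{K_2}v_{j+1}(t)\ge v_j(t)$. Call $t$ \emph{promising} if the conditional probability of $\xi_j(t)=0$ is at least $1/4$. Then:
\begin{itemize}
\item if $t$ is promising, $\E_{K_2}h(R_t,K_2)\ge\frac14\cdot\frac1{64}=2^{-8}$;
\item if $t$ is not promising, $\E_{K_2}3^{-\xi_j(t)}\le1-\frac23\cdot\frac34=\frac12$, so $\E_{K_2}v_{j+1}(t)\ge2v_j(t)$.
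\end{itemize}

Let $u$ be the sum of $v_j$ over the members after the last promising one, or over all members if none is promising. Keeping the chain unchanged shows that
\begin{equation}\label{eq:keep}
\E_{K_2}V(Y,K)\ge V_1+u.
\end{equation}
Alternatively, we can cut the chain after its last promising member $t$ and append a chain attaining $V(R_t,K_2)$. By induction, the appended part has expected value at least $2^{-8}w_j$. If no member is promising, then $u=V_1$, and we use instead a chain attaining $V(Y,K_2)$. Since $h_2\le1$, in either case
\begin{equation}\label{eq:cut}
\E_{K_2}V(Y,K)\ge V_1-u+2^{-8}w_j\,\E_{K_2}h_2.
\end{equation}
We average \eqref{eq:keep} and \eqref{eq:cut}, apply $\E_K$, and use the induction hypothesis for $K_1$. This gives
\begin{equation}\label{eq:both}
\E_KV(Y,K)\ge w_j\bigl(\E_Kh_1+2^{-9}\,\E_Kh_2\bigr).
\end{equation}
Adding $1-2^{-9}$ times \eqref{eq:right} to \eqref{eq:both} and using \eqref{eq:halves}, we obtain
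\[
(2-2^{-9})\,\E_KV(Y,K)\ge w_j\,\E_K(h_1+h_2)\ge2^\theta w_j\,\E_Kh(Y,K).
\]
This completes the induction.

\medskip
Finally, take $Y=K=[0,T)$ in \eqref{eq:value}. We have $v_d(t)\le3^B$ if $t$ survives and $v_d(t)=0$ otherwise. By Step 2,
\[
\rho\eta^2\kappa^d\le3^BQ.
\]
Hence $d=O(\log(2Q/(\rho\gamma)))$. Since $L<8\cdot2^d/\gamma$, the theorem follows.\qed
\end{proof}

\section{A transfer theorem}

We now show that a witness for one random word is correct on every block separately, once its start and accepting states are chosen suitably.

\begin{theorem}\label{thm:transfer}
There is an absolute constant $C\in\mathbb N$ with the following property. Let $f:\Omega\to\{0,1\}^\ell$ be a table, $Q$ a positive integer, $0<\varepsilon\le1/2$, and
\[
m\ge(2Q\abs\Omega/\varepsilon)^C.
\]
Let $y\in\Omega^m$ be random and let $x=f(y)$. Then with probability at least $0.99$ the following holds for every exact witness $M$ for $x$ given $y$ with at most $Q$ states.

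There are a number $\tau\in[1/(8Q^3),1]$ and a probability distribution on pairs $(I,F)$ of sets of states of $M$ such that for every $w\in\Omega$:
\begin{enumerate}[(i)]
\item for each $(I,F)$ in the support, every walk from $I$ to $F$ with input $w$ has output $f(w)$;
\item the probability that such a walk exists differs from $\tau$ by at most $\varepsilon\tau$; and
\item if $M$ is a unique witness, then for each $(I,F)$ in the support there is at most one such walk.
\end{enumerate}
\end{theorem}
\begin{proof}
Put
\begin{gather*}
k_0=\lceil\abs\Omega(16Q^3/\varepsilon)^2\rceil,\qquad k_1=2Qk_0,\qquad
\rho=\frac{\varepsilon}{16Q^3\abs\Omega},\qquad\gamma=\frac1{2Qk_1},\\
L=k_1\bigl(\lceil(2Q/(\rho\gamma))^{C_0}\rceil+4Q\bigr).
\end{gather*}
If $C$ is large enough, then $m\ge(4Q^2+9)L$.

Disregarding start and accepting states, there are at most $2^{4Q^2+2}$ choices of a mode and an NFA with at most $Q$ states. Suppose that, for one such choice, fewer than half of the words in $\Omega^L$ have a clean walk. By \Cref{lem:concat} and independence, $y$ then has a clean walk with probability at most $2^{-4Q^2-9}$. So, except with probability $2^{-7}$, every choice with a clean walk on $y$ has clean walks on at least half of $\Omega^L$.

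Assume that this holds and let $M$ be a witness. We use the unique mode if $M$ is a unique witness, and the exact mode otherwise. By the pigeonhole principle there is a state $p$ such that, with probability at least $1/(2Q)$, a random word in $\Omega^L$ has a clean walk that is in $p$ at $L/Q$ or more times in $[0,L)$.

\medskip\noindent\emph{Loops at $p$ are common.}
Partition $[0,L)$ into $L/(2Q)$ arithmetic progressions with $2Q$ terms and difference $k_0$. On a walk as above, at least $L/(2Q)$ visits to $p$ are followed by a later visit in the same progression. So the expected number of pairs $(s,i)$ with $1\le i<2Q$ for which $(p,z_s\cdots z_{s+ik_0-1},p)$ is open is at least $L/(4Q^2)$. Hence there is a $k$ with $k_0\le k<k_1$ and
\[
\tau:=\Pr_{z\in\Omega^k}[(p,z,p)\text{ is open}]\ge\frac1{8Q^3}.
\]

\noindent\emph{Faulty loops at $p$ are rare.}
For some residue $a\in[0,k)$, with probability at least $1/(2Qk)\ge\gamma$ there is a clean walk with at least $L/(Qk)$ visits to $p$ at times congruent to $a$ modulo $k$. Starting at time $a$, form $L'=\lfloor L/k\rfloor-1$ consecutive groups of $k$ blocks. The number of groups that begin in state $p$ is at least
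\[
\frac L{Qk}-2\ge\frac L{2Qk}\ge\gamma L'.
\]
Since $L'>(2Q/(\rho\gamma))^{C_0}$, \Cref{thm:loop} applied to the table $f:\Omega^k\to\{0,1\}^{k\ell}$ gives
\begin{equation}\label{eq:rare}
\Pr_{z\in\Omega^k}[(p,z,p)\text{ is faulty}]<\rho.
\end{equation}

\noindent\emph{Some position has little influence.}
Let $g(z)$ be the indicator of the event that $(p,z,p)$ is open, for $z\in\Omega^k$, and let $g_t(w)=\E[g\mid z_t=w]-\tau$. The random variables $g_t(z_t)$ are the projections of $g$ on pairwise orthogonal subspaces, so $\sum_t\E[g_t(z_t)^2]\le1$. Thus for some $t$ and all $w\in\Omega$,
\begin{equation}\label{eq:flat}
\abs{g_t(w)}\le\sqrt{\abs\Omega/k}\le\varepsilon\tau/2.
\end{equation}

Choose $z'\in\Omega^t$ and $z''\in\Omega^{k-t-1}$ at random. If $(p,z'wz'',p)$ is faulty for some $w\in\Omega$, put $I=F=\emptyset$. By \eqref{eq:rare}, this happens with probability at most $\abs\Omega\rho\le\varepsilon\tau/2$. Otherwise put
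\[
I=\{s:(p,z',s)\text{ is open}\},\qquad F=\{r:(r,z'',p)\text{ is open}\}.
\]
In the latter case, a walk from $I$ to $F$ with input $w$ exists exactly when $(p,z'wz'',p)$ is open. Together with \eqref{eq:flat} this gives (ii). A violation of (i) or (iii) would make $(p,z'wz'',p)$ faulty.\qed
\end{proof}

For exact acceptance this determines the conditional complexity up to a polynomial.

\begin{definition}
An NFA, possibly with several start states, \emph{computes} the table $f$ if for every $w\in\Omega$ it has an accepting walk with input $w$, and all such walks have output $f(w)$. Let $\size(f)$ be the least number of states of an NFA computing $f$.
\end{definition}

\begin{corollary}\label{cor:size}
Let $f:\Omega\to\{0,1\}^\ell$ be a table, let $m\ge(2\ell\abs\Omega)^{2C}$, and let $y\in\Omega^m$ be random. With probability at least $0.99$,
\[
\sqrt{\size(f)}\le A_{Ne}(f(y)\mid y)\le\ell\cdot\size(f).
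\]
\end{corollary}
\begin{proof}
For the upper bound, unroll an NFA computing $f$ into layers $0,\dots,\ell$. Merge the start states of layer $0$ and the accepting states of layer $\ell$ into one state, which becomes the start state and the only accepting state. Delete the other states of these two layers.

For the lower bound, note that one cycle for each block, all through a common state, gives a witness with at most $Q=\ell\abs\Omega$ states. Apply \Cref{thm:transfer} with this $Q$ and $\varepsilon=1/2$ to a smallest exact witness $M$. Build an NFA whose states are the pairs $(s,r)$ of states of $M$, and which runs $M$ on the second coordinate. The start states are the pairs $(s,s)$. A pair $(s,r)$ is accepting if $s\in I$ and $r\in F$ for some $(I,F)$ in the support. By (i) and (ii), this NFA computes $f$.\qed
\end{proof}

\section{An exponential gap between unique and exact acceptance}

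We first record how large the gap could be. The construction is Sch\"utzenberger's; see Sakarovitch (1998) \cite{Sak}.

\begin{proposition}\label{prop:upper}
If $A_{Ne}(x\mid y)=q$ then $A_{Nu}(x\mid y)\le q2^{q-1}$.
\end{proposition}
\begin{proof}
Take an exact witness with $q$ states and start state $s$. The new states are the pairs $(r,S)$ with $S$ a set of states and $r\in S$, and the start state is $(s,\{s\})$. For each $S$ and each input letter $a$, let $S'$ be the set of states reached from $S$ by edges with input $a$. For each $r'\in S'$ select one such edge $r\to r'$, and add an edge $(r,S)\to(r',S')$ with the same label. Accept in a single state $(r,S)$, where $S$ is the set reached from $s$ on input $y$ and $r\in S$ is accepting.

On input $y$ the second coordinates are forced. Going backwards from the accepting state, there is exactly one choice for each edge. The resulting walk projects to an accepting walk of the exact witness, so its output is $x$.\qed
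\end{proof}

In particular, $A_{Ne}(x\mid y)=o(\log n)$ implies $A_{Nu}(x\mid y)=n^{o(1)}$. So the logarithm in the next theorem cannot be replaced by a smaller order of growth.

\begin{theorem}\label{thm:gap}
There is a $c>0$ such that for all sufficiently large $n$ there exist $x,y\in\{0,1\}^n$ with
\[
A_{Ne}(x\mid y)=O(\log n)\qquad\text{and}\qquad A_{Nu}(x\mid y)\ge n^c.
\]
\end{theorem}
\begin{proof}
Let $q=\lfloor(\log n)/(8C)\rfloor$, and identify words in $\{0,1\}^q$ with subsets of $\{1,\dots,q\}$. Let $\langle u\rangle$ be the word obtained from $u$ by replacing each bit $e$ by $0e$. The pair $10$ serves as a marker. The blocks are the words
\[
\langle ab\rangle\,10\,\langle a'b'\rangle\,10\qquad(a,b,a',b'\in\{0,1\}^q)
\]
for which exactly one of $a\cap b$ and $a'\cap b'$ is nonempty. The table $f$ changes the marker after the intersecting pair to $11$ and copies everything else. Thus $\ell=8q+4$ and $\abs\Omega\le16^q$.

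Let $Q=\lfloor2^{q/100}\rfloor$, $\varepsilon=2^{-q}$, and $m=\lfloor n/\ell\rfloor$. For large $n$ we have
\[
m\ge2^{7Cq}\ge(2Q\abs\Omega/\varepsilon)^C.
\]
Fix $y\in\Omega^m$ satisfying the conclusion of \Cref{thm:transfer}, and let $x=f(y)$. We show that $A_{Ne}(x\mid y)=O(q)$ and $A_{Nu}(x\mid y)>Q$. This suffices, since we can reach length exactly $n$ by putting fewer than $\ell$ zeros in front of both words. Doing so adds less than $\ell$ to $A_{Ne}$. It does not decrease $A_{Nu}$, because the start state of a witness can be moved past the padding.

\medskip\noindent\emph{Exact acceptance.}
We have $a\cap b\ne\emptyset$ if and only if the word $ab$ contains two ones at distance $q$. Our NFA reads two bits at a time and chooses one of the two halves of each block. In the chosen half it guesses a symbol $01$, counts to $q$, and checks that it sees $01$ again, all before the next marker. It outputs $11$ at that marker and copies all other symbols. This takes $O(q)$ states. The check can succeed in the intersecting half and only there, so the NFA is an exact witness.

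\medskip\noindent\emph{Unique acceptance.}
Suppose there is a unique witness with at most $Q$ states, and take $\tau$ and $(I,F)$ from \Cref{thm:transfer}. We use two standard facts about rectangles, that is, product sets in $\{0,1\}^q\times\{0,1\}^q$ (see \cite{KN}).
\begin{enumerate}[(a)]
\item A rectangle containing only disjoint pairs has at most $2^q$ elements. Indeed, the union of the sets on one side is disjoint from the union of those on the other.
\item The sum of $(-1)^{\abs{a\cap b}}$ over a rectangle has absolute value at most $8^{q/2}$. Indeed, the matrix with these entries has operator norm $2^{q/2}$.
\end{enumerate}

For each tuple $\mathbf s=(s_0,\dots,s_4)$ of states we define two rectangles. Let $\mathcal A_{\mathbf s}$ consist of those $(a,b)$ for which there is a walk from $s_0$ to $s_1$ with input $\langle a\rangle$, and a walk from $s_1$ to $s_2$ with input $\langle b\rangle10$ and output ending in $11$. Let $\mathcal B_{\mathbf s}$ consist of those $(a',b')$ for which there is a walk from $s_2$ to $s_3$ with input $\langle a'\rangle$, and a walk from $s_3$ to $s_4$ with input $\langle b'\rangle10$.

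Let $\omega_{\mathbf s}=\Pr[s_0\in I,\ s_4\in F]$, and let $\beta_{\mathbf s}$ be the fraction of the $3^q$ disjoint pairs that lie in $\mathcal B_{\mathbf s}$. Put
\[
\Phi(a,b)=\sum_{\mathbf s:\,(a,b)\in\mathcal A_{\mathbf s}}\omega_{\mathbf s}\beta_{\mathbf s}.
\]

Suppose $a\cap b\ne\emptyset$. Every disjoint pair $(a',b')$ completes $(a,b)$ to a block. By (i) and (iii), $\Phi(a,b)$ is the probability that this block has a walk from $I$ to $F$, averaged over $(a',b')$. By (ii),
\begin{equation}\label{eq:meet}
\abs{\Phi(a,b)-\tau}\le\varepsilon\tau\le2^{-q}.
\end{equation}

Suppose $a\cap b=\emptyset$. If $\omega_{\mathbf s}>0$ and $(a,b)\in\mathcal A_{\mathbf s}$, then $\mathcal B_{\mathbf s}$ contains no intersecting pair. Such a pair would give a block and a walk with a wrong output at the first marker, contrary to (i). By (a),
\begin{equation}\label{eq:miss}
\Phi(a,b)\le Q^5(2/3)^q.
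\end{equation}

Now consider $S=\sum_{a,b}(-1)^{\abs{a\cap b}}(\tau-\Phi(a,b))$. By \eqref{eq:meet} and \eqref{eq:miss},
\[
S\ge3^q\tau-(Q^5+1)2^q.
\]
On the other hand, $\tau-\Phi$ is a linear combination of at most $Q^5+1$ indicator functions of rectangles, with coefficients in $[-1,1]$. So $S\le(Q^5+1)8^{q/2}$ by (b). It follows that $3^q\tau\le4Q^58^{q/2}$. Since $\tau\ge1/(8Q^3)$,
\[
(9/8)^{q/2}\le32Q^8\le32\cdot2^{0.08q}.
\]
This is false for large $q$, because $\frac12\log(9/8)>0.084$.\qed
\end{proof}

\begin{remark}\label{rem:counter}
For this table and any $y\in\Omega^m$ we have $A_{Nu}(f(y)\mid y)=O(q^2m)$. Let the exact witness count the symbols it skips in the chosen half before each guess, add up these counts over all blocks, and accept only the least possible total, which is less than $qm$. The only walk left is the one that always guesses the first common element. Thus an automaton can branch in every block and still be a unique witness for the whole word. For this table the number of blocks in \Cref{thm:gap} has to be exponential in $q$.
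\end{remark}

\section{Hardness of approximating the two distances}

We need two known results on the chromatic number $\chi(G)$ of a graph $G$ with $\nu$ vertices, and two on automatic complexity.

\begin{theorem}[Zuckerman \cite{Zuck}]\label{thm:zuck}
For every $\delta>0$ it is $\NP$-hard to approximate $\chi(G)$ within a factor $\nu^{1-\delta}$.
\end{theorem}

\begin{theorem}[Lov\'asz \cite{Lov}]\label{thm:lov}
The fractional chromatic number of $G$ is at least $\chi(G)/(1+\ln\nu)$. Equivalently, there is a probability measure on the vertices under which every independent set has measure at most $(1+\ln\nu)/\chi(G)$.
\end{theorem}

\begin{theorem}[\cite{HK,KH}]\label{thm:basic}
For words $x,y$ of length $n$, we have $A_N(x)\le n/2+1$ and $A_N(x\#y)\le A_N(y\mid x)A_N(x)$.
\end{theorem}

\begin{theorem}\label{thm:hard}
There is a $c>0$ such that the following holds for every $\varepsilon\in(0,c)$. Unless $\NP\subseteq\BPP$, no bounded-error probabilistic polynomial-time algorithm, given $x,y\in0\{0,1\}^{n-1}$, distinguishes between the following two cases.
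\begin{description}
\item[Near:] $A_{Nu}(x\mid y)$ and $A_{Nu}(y\mid x)$ are at most $n^\varepsilon$, and $J(x,y)$ and $J_{\max}(x,y)$ are at most $\varepsilon$.
\item[Far:] $A_{Ne}(x\mid y)$ is at least $n^c$, and $J(x,y)$ and $J_{\max}(x,y)$ are at least $c$.
\end{description}
\end{theorem}
\begin{proof}
Let $c=1/(126C)$ and fix an integer $k\ge6/\varepsilon$. An algorithm that distinguishes $\chi(G)\le\nu^{1/k}$ from $\chi(G)\ge\nu^{1/2}$ approximates $\chi(G)$ within a factor $\nu^{1-1/k}$, by answering $\nu^{1/2}$ or $\nu$ accordingly. By \Cref{thm:zuck}, it suffices to give a randomized polynomial-time reduction sending these two cases to Near and Far, each with probability at least $0.98$. We may assume that $\nu$ is large in terms of $k$.

Name the vertices of $G$ by binary words of length $\lceil\log\nu\rceil$. The blocks are the words $0\,\mathbf u\,\mathbf v\,0$, where $\mathbf u=u_1\cdots u_k$ and $\mathbf v=v_1\cdots v_k$ are $k$-tuples of vertices such that either $\mathbf u=\mathbf v$, or $u_i$ is adjacent to $v_i$ for some $i$. The table $f$ changes the last bit to $1$ if $\mathbf u=\mathbf v$ and copies everything else. Thus $\ell=2k\lceil\log\nu\rceil+2$ and $2\le\abs\Omega\le\nu^{2k}$.

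Let $m=\nu^{6Ck}$, choose $y\in\Omega^m$ at random, and put $x=f(y)$. Then $m\ge(2\ell\abs\Omega)^{2C}$, and the length $n=\ell m$ satisfies
\[
\nu^{6Ck}\le n\le\nu^{7Ck}.
\]

We first estimate the denominators in \Cref{def:dist}. An automaton that counts positions modulo $\ell$ can reset the last bit of each block, so $A_N(y\mid x)\le\ell$. There are only $2^{m/2+o(m)}$ NFAs over $\{0,1\}$ with at most $\sqrt m/2$ states, and $y$ takes each value with probability at most $2^{-m}$. So with probability at least $0.99$ we have $A_N(y)\ge\sqrt m/2\ge\ell n^{1/3}$. In that case \Cref{thm:basic} gives
\begin{equation}\label{eq:denom}
n^{1/3}\le\frac{A_N(x)A_N(y)}{A_N(x\#y)}\le n^2,\qquad
n^{1/3}\le\max\{A_N(x),A_N(y)\}\le n.
\end{equation}

\noindent\emph{Case 1: $\chi(G)\le\nu^{1/k}$.}
Fix a proper coloring with $\chi(G)$ colors. In a block, $\mathbf u=\mathbf v$ holds if and only if $u_i$ and $v_i$ have the same color for every $i$. This can be tested deterministically while reading the input. It is enough to store the position in the block, the part of the current vertex name read so far, the colors of $u_1,\dots,u_k$, and one bit recording a mismatch. Hence
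\[
A_{Nu}(x\mid y)\le\ell\cdot2\nu\cdot\chi(G)^k\cdot2\le\nu^3\le n^{1/k}.
\]
Also $A_{Nu}(y\mid x)\le\ell\le n^{1/k}$. By \eqref{eq:denom}, $J(x,y)\le6/k$ and $J_{\max}(x,y)\le3/k$. So the pair is Near.

\medskip\noindent\emph{Case 2: $\chi(G)\ge\nu^{1/2}$.}
Consider an NFA computing $f$. For each tuple $\mathbf u$, choose an accepting walk with input $0\mathbf u\mathbf u0$, and assign to $\mathbf u$ the state reached after $0\mathbf u$. If $\mathbf u$ and $\mathbf v$ are assigned the same state, then some accepting walk with input $0\mathbf u\mathbf v0$ has output ending in $1$. Therefore no $u_i$ is adjacent to $v_i$.

Thus the tuples assigned to one state lie in a product of $k$ independent sets. Taking the $k$th power of the measure in \Cref{thm:lov}, we get
\[
\size(f)\ge\Bigl(\frac{\chi(G)}{1+\ln\nu}\Bigr)^k\ge\nu^{k/3}.
\]
By \Cref{cor:size}, with probability at least $0.99$,
\[
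A_{Nu}(x\mid y)\ge A_{Ne}(x\mid y)\ge\nu^{k/6}\ge n^{1/(42C)}=n^{3c}.
\]
By \eqref{eq:denom}, $J_{\max}(x,y)\ge3c$ and $J(x,y)\ge3c/(3c+2)\ge c$. So the pair is Far.\qed
\end{proof}

\begin{corollary}
Assume $\NP\not\subseteq\BPP$, and let $c$ be as in \Cref{thm:hard}. On pairs of binary words of length $n$, no bounded-error probabilistic polynomial-time algorithm approximates
\begin{enumerate}[(i)]
\item $A_{Nu}(x\mid y)$ or $A_{Ne}(x\mid y)$ within a factor $n^{c/2}$;
\item $J$ or $J_{\max}$ within any constant factor; or
\item $J$ or $J_{\max}$ within additive error $c/3$.
\end{enumerate}
\end{corollary}
\begin{proof}
Each such algorithm would distinguish Near from Far for small enough $\varepsilon$.\qed
\end{proof}

\paragraph{Conclusion and future work.}
A witness for conditional automatic complexity is tested on only one word, but a random word of polynomial length is enough to make it correct on a whole table. As a result, exact and unique acceptance are exponentially far apart in the conditional setting. The distances $J$ and $J_{\max}$, although computable, have no efficient constant-factor approximation unless $\NP\subseteq\BPP$.

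Our exponents $c$ are very small, and we have not tried to optimize them. It would be interesting to know the best exponent in \Cref{thm:gap}. A deterministic polynomial-time construction of the word $y$ in \Cref{thm:transfer} would be the main step towards replacing our assumption by $\mathsf P\ne\NP$. We also leave open the question from \cite{KH} of whether $J(x,y)=1$ can be decided in polynomial time.

\begin{thebibliography}{99}

\bibitem{Carton}
Carton, O.: Ambiguity through the lens of measure theory. arXiv:2011.10534 (2020)

\bibitem{CLN}
Chalermsook, P., Laekhanukit, B., Nanongkai, D.: Pre-reduction graph products: hardnesses of properly learning DFAs and approximating EDP on DAGs. In: FOCS 2014. arXiv:1408.0828

\bibitem{Chen}
Chen, J., Kjos-Hanssen, B., Koswara, I., Richter, L., Stephan, F.: Languages of words of low automatic complexity are hard to compute. In: FSTTCS 2025. LIPIcs, vol.~360, article 24. arXiv:2510.07696

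\bibitem{HS}
Hromkovi\v c, J., Schnitger, G.: Ambiguity and communication. Theory Comput. Syst. \textbf{48}(3), 517--534 (2011)

\bibitem{HK}
Hyde, K.K., Kjos-Hanssen, B.: Nondeterministic automatic complexity of overlap-free and almost square-free words. Electron. J. Combin. \textbf{22}(3), Paper 3.22 (2015)

\bibitem{KH}
Kjos-Hanssen, B.: Conditional automatic complexity and its metrics. In: COCOON 2023. LNCS, Springer

\bibitem{KN}
Kushilevitz, E., Nisan, N.: Communication Complexity. Cambridge University Press (1997)

\bibitem{Leung}
Leung, H.: Separating exponentially ambiguous finite automata from polynomially ambiguous finite automata. SIAM J. Comput. \textbf{27}(4), 1073--1082 (1998)

\bibitem{Li}
Li, M., Chen, X., Li, X., Ma, B., Vit\'anyi, P.M.B.: The similarity metric. IEEE Trans. Inform. Theory \textbf{50}(12), 3250--3264 (2004)

\bibitem{Lov}
Lov\'asz, L.: On the ratio of optimal integral and fractional covers. Discrete Math. \textbf{13}(4), 383--390 (1975)

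\bibitem{Mattila}
Mattila, P.: Geometry of Sets and Measures in Euclidean Spaces. Cambridge University Press (1995)

\bibitem{Mon}
Montoya, J.A.: The smallest programmable machine and the hardness of analyzing it. arXiv:2610.10399 (2026)

\bibitem{PW}
Pitt, L., Warmuth, M.K.: The minimum consistent DFA problem cannot be approximated within any polynomial. J. ACM \textbf{40}(1), 95--142 (1993)

\bibitem{Sak}
Sakarovitch, J.: A construction on finite automata that has remained hidden. Theoret. Comput. Sci. \textbf{204}, 205--231 (1998)

\bibitem{SW}
Shallit, J., Wang, M.W.: Automatic complexity of strings. J. Autom. Lang. Comb. \textbf{6}(4), 537--554 (2001)

\bibitem{TTV}
Terwijn, S.A., Torenvliet, L., Vit\'anyi, P.M.B.: Nonapproximability of the normalized information distance. J. Comput. System Sci. \textbf{77}(4), 738--742 (2011)

\bibitem{Zuck}
Zuckerman, D.: Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. Theory Comput. \textbf{3}, 103--128 (2007)

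\end{thebibliography}

\section*{Appendix}

The argument below is a variant of the familiar proof that porous sets are small.

\begin{proof}[of \Cref{lem:poor}]
Fix $r\in\{0,1,2\}$ and an integer $a$. A \emph{node} is an interval $[a+i\lambda,a+(i+1)\lambda)$ with $i\in\mathbb Z$, where $\lambda\le4L$ is $2^r$ times a power of $8$. Each node that is not of the smallest length has eight children. Call a node \emph{bad} if $h(X,K)<1/32$ for one of its children $K$.

Let $\Lambda=8^{1-\theta}=(2048/2047)^3$, so that $1<\Lambda<16/15$. For a node $U$, let $b(s,U)$ be the number of bad nodes $W$ with $s\in W\subseteq U$, and put
\[
Z(U)=\sum_{s\in X\cap U}\Lambda^{b(s,U)}.
\]

We show by induction on the length that $Z(U)\le\abs U$. This is clear for the smallest nodes, and for nodes that are not bad it follows by summing over the children. Let $U$ be bad, and let $K$ be a child with $h(X,K)<1/32$. Take a cover attaining $h(X,K)$. Each interval $D$ of the cover lies in the union of at most two nodes inside $K$ of length at most $8\abs D$. We obtain a cover of $X\cap K$ by nodes $W\subseteq K$ with
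\[
\sum_W(\abs W/\abs K)^\theta\le16\,h(X,K)<\tfrac12.
\]
There are $\log_8(\abs K/\abs W)$ nodes inside $K$ that properly contain $W$. By induction, the points of $X\cap W$ therefore contribute to $Z(K)$ at most
\[
\abs W\cdot\Lambda^{\log_8(\abs K/\abs W)}=\abs K\,(\abs W/\abs K)^\theta.
\]
So $Z(K)\le\abs K/2$. Adding the other seven children gives $Z(U)\le\Lambda\cdot\frac{15}{16}\abs U\le\abs U$, which completes the induction.

Let $b_{r,a}(s)$ be the number of all bad nodes containing $s$. The largest nodes that meet $[0,L)$ have total length at most $9L$, so $\sum_{s\in X}\Lambda^{b_{r,a}(s)}\le9L$. By Jensen's inequality, the average of $b_{r,a}(s)$ over $s\in X$ is at most $\log_\Lambda(9/\gamma)$.

Now let $j\ge1$ be poor at $s$, and choose $r\equiv j-1\pmod 3$. Then $2^{j-1}$ and $2^{j+2}$ are node lengths. Let $K'\subseteq[s,s+2^{j+1})$ be an interval of length $2^j$ in which $X$ is thin. For every $a$, it contains a node $K$ of length $2^{j-1}$. Restricting a cover from $K'$ to $K$ shows that
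\[
h(X,K)\le2\,h(X,K')<1/32.
\]
Choose $a$ uniformly modulo a power of two larger than $4L$. With probability at least $1/2$, the interval $[s,s+2^{j+1})$ lies in a single node of length $2^{j+2}$. That node contains $s$ and is the parent of $K$, so it is bad.

Different values of $j$ give nodes of different lengths. Hence the number of integers that are poor at $s$ is at most $1+2\sum_{r=0}^2\E_a\,b_{r,a}(s)$. Its average over $s\in X$ is at most $1+6\log_\Lambda(9/\gamma)$, and the lemma follows from Markov's inequality.\qed
\end{proof}

\end{document}
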